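\documentclass[12pt]{iopart}
\usepackage{iopams}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Heff}{\mathcal{H}_{\rm eff}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\pf}[1]{\medskip\noindent\textit{#1.}\ }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{Sublinear low-temperature entropy of a compressible Edwards-Anderson spin-glass model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the classical Edwards-Anderson Ising spin glass on a stable harmonic crystal, in any dimension $d\geq 2$. The magneto-elastic coefficients are independent bounded random variables with a bounded density, and the exchange constants have an independent Gaussian part. On a rigid lattice, the equilibrium spin entropy per site is of order $T$ at low temperatures. We prove that on the elastic lattice it is $o(T)$ in the thermodynamic limit, however weak the coupling. We also prove that the number of spins overturned in the ground state, when one exchange constant crosses its critical value, diverges in probability with the size of the system. If the density of the coefficients is bounded below near zero, the entropy is at least of order $T/\ln^{2d}(1/T)$, and it remains of order $T$ when only the total volume is allowed to fluctuate.
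\end{abstract}

\maketitle

\section{Introduction}

Spin glasses, amorphous solids, and orientational glasses such as K(CN)$_x$Br$_{1-x}$ \cite{binder} have a specific heat that is roughly linear in the temperature $T$ when $T$ is small. The usual explanation, due to Anderson, Halperin and Varma \cite{ahv} and to Phillips \cite{phillips}, is a population of localized two-level excitations whose density of states is nonzero at zero energy. In a real solid, each of these excitations strains the lattice, so that two of them at a distance $r$ interact with an energy of order $r^{-d}$. The effect of this interaction on the two-level picture has been debated for a long time \cite{yuleggett,grannan,yucarruzzo}.

Work on compressible Ising models has mostly dealt with the order of the phase transition \cite{larkin,bergman}. For spin glasses, there are the simulations of a compressible Edwards-Anderson (EA) model by Marshall and collaborators \cite{marshall}, and the analysis of a compressible Sherrington-Kirkpatrick model by Liarte, Salinas and Yokoi \cite{lsy}. In the latter work, the spins are coupled to the total volume. In the replica-symmetric approximation, this coupling displaces the spin-glass transition without changing its character. One may ask whether elasticity is equally harmless to the glassy state if the lattice can deform locally.

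Heuristic arguments suggest that it is not. The criterion of stability against the flip of a pair, due to Efros and Shklovskii \cite{es}, predicts a logarithmic ``dipole gap'' in the density of soft excitations \cite{bse,burin}. Such gaps have been related to large avalanches \cite{muller}. These arguments treat distinct soft excitations as independent. Moreover, a gap for single flips does not determine the entropy, since the same interaction binds distant spins into new soft excitations \cite{burinkagan}. A thermodynamic statement requires control of excitations of every size and shape.

We obtain this control for the EA model on a stable harmonic crystal in dimension $d\geq2$, in the pressure ensemble. We assume that the exchange constants have an independent Gaussian part, and that the magneto-elastic coefficients are bounded and have a bounded density. We prove that the spin entropy is $o(T)$, and that the critical droplets of Newman and Stein \cite{ns} have diverging size. If, in addition, the density of the coefficients is bounded below near zero, we show that the entropy is reduced by at most a power of $\ln(1/T)$, and that the uniform volume mode alone leaves it of order $T$. We do not know of earlier proofs of these statements.

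Besides the pair criterion, we borrow three tools: averages over a single coupling, as in the estimates of Wegner and Minami \cite{wegner,minami}; the stability of a ground state when a satisfied bond is strengthened \cite{ns}; and the random pinning of a small fraction of the variables \cite{montanari,raghavendra}. In the Conclusions, we discuss the temperature scale of the effect and the limits of the results.

\section{The compressible EA model}

Consider the lattice $(\mathbb{Z}/L\mathbb{Z})^d$, with $d\geq2$, $L$ large, and $N=L^d$ sites. Each site carries a spin $S_x=\pm1$ and a displacement $u_x\in\mathbb{R}^d$, with $\sum_xu_x=0$. The bond $e=(x,i)$ joins $x$ to $x+\mathbf{n}_i$, where $\mathbf{n}_i$ is a coordinate unit vector. We put $\sigma_e=S_xS_{x+\mathbf{n}_i}$, and describe a spin configuration, up to a global flip, by $\sigma=\{\sigma_e\}$. The Hamiltonian is
\begin{equation}
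\mathcal{H}=-\sum_e\left(J_e-\gamma_e\varepsilon_e\right)\sigma_e+\frac12\sum_{x,y}u_x\cdot\Phi(x-y)u_y+\frac12kNv^2,
\end{equation}
where $v\in\mathbb{R}$ is a uniform dilation, $k>0$, and $\varepsilon_e=v+(u_{x+\mathbf{n}_i}-u_x)\cdot\mathbf{n}_i$ is the elongation of the bond.

The force constants $\Phi(x)=\Phi(-x)$ are real symmetric matrices, of finite range, with $\sum_x\Phi(x)=0$. The crystal is stable, in the sense that $\hat\Phi(q)=\sum_x\Phi(x)\rme^{-\rmi q\cdot x}\geq c|q|^2$ on $[-\pi,\pi]^d$. Central springs between first and second neighbors are an example. We make the following assumption on the quenched disorder.

\medskip\noindent
(A) The $\gamma_e$ are independent, identically distributed and bounded, with a bounded probability density. The exchange constants are $J_e=J_0+J_1\gamma_e+J\xi_e$, where $J_0$ and $J_1$ are real, $J>0$, and the $\xi_e$ are standard Gaussian variables, independent of each other and of $\{\gamma_e\}$.

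\medskip\noindent
For the lower bounds we also use a second assumption.

\medskip\noindent
(B) The density of $\gamma_e$ is bounded below by a positive constant on some interval $[0,\gamma_0]$.

\medskip\noindent
Both hold if $\gamma_e$ is uniform on $[0,\gamma_0]$, with $\gamma_0>0$ as small as we please. We choose units with $J=k_B=1$, and write $\beta=1/T$. The letters $c$ and $C$ denote positive constants, which may depend on the parameters of the model, but not on $L$ or $T$.

At pressure $p$, we add $pNv$ to $\mathcal{H}$. The Gaussian integrals over $u$ and $v$ give the partition function of the bare crystal, multiplied by that of the effective spin Hamiltonian
\begin{equation}
\Heff=-\sum_e\left(J_e+\frac{p\gamma_e}{k}\right)\sigma_e-\frac12\sum_{e,f}G_{ef}\gamma_e\gamma_f\sigma_e\sigma_f.
\end{equation}
For $e=(x,i)$ and $f=(y,j)$, the kernel is
\begin{eqnarray}
G_{ef}=\frac1{kN}+\frac1N\sum_{q\neq0}\rme^{\rmi q\cdot(x-y)}M_{ij}(q),\label{G}\\
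M_{ij}(q)=(\rme^{\rmi q_i}-1)\,[\hat\Phi(q)^{-1}]_{ij}\,(\rme^{-\rmi q_j}-1).\nonumber
\end{eqnarray}
The pressure only changes $J_1$, and from now on we absorb it into $J_e$.

Let $\mu$ be the Gibbs measure of $\Heff$. At $T=0$, it is concentrated on the ground state $\sigma$, which is almost surely unique. We write $\PP$ and $\EE$ for the joint law of the disorder and of a sample from $\mu$. The spin entropy per site is
\begin{equation}
s_L(T)=-\frac1N\,\EE\sum_\sigma\mu(\sigma)\ln\mu(\sigma).
\end{equation}
Up to the term $N^{-1}\ln2$, it is the excess of the total entropy over that of the bare crystal.

\begin{theorem}\label{t1}
Assume (A). For every $\epsilon>0$, there are $L_0$ and $T_0>0$ such that
\begin{equation}
s_L(T)\leq\epsilon T\qquad\mbox{for }L\geq L_0,\quad 0<T\leq T_0.\label{upper}
\end{equation}
If (B) also holds, then, for all large $L$ and small $T$,
\begin{equation}
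s_L(T)\geq c\,T\,[\ln(1/T)]^{-2d}.\label{lower}
\end{equation}
\end{theorem}

The spin specific heat is $Ts_L'(T)\geq0$. By (\ref{upper}), its integral from $0$ to $T$ is at most $Ts_L(T)\leq\epsilon T^2$, which excludes a linear term.

Given a bond $e$, let $D_e$ be the set of bonds on which the lowest configuration with $\sigma_e=1$ differs from the lowest configuration with $\sigma_e=-1$. This is the boundary of the critical droplet of $e$ \cite{ns}. At least $|D_e|/2d$ spins are overturned when a change of $J_e$ changes the ground state.

\begin{theorem}\label{t2}
Assume (A). For every $n$, we have $\PP(|D_e|\leq n)\to0$ as $L\to\infty$.
\end{theorem}

The next result shows that the loss of the linear term is due to the phonons.

\begin{theorem}\label{t3}
Suppose that the lattice is rigid, with $\gamma_e=0$ and $J_e=J_0+\xi_e$. Alternatively, suppose that (A) and (B) hold, but that $u=0$ is imposed, so that $G_{ef}=1/kN$. In both cases, $cT\leq s_L(T)\leq CT$ for all large $L$ and small $T$.
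\end{theorem}

We first collect the properties of the kernel. Let $\hat\Phi_0$ be the quadratic part of $\hat\Phi$ at $q=0$, and define
\[
M^0_{ij}(q)=q_i[\hat\Phi_0(q)^{-1}]_{ij}q_j,\qquad \kappa(\tau)=|a_1\tau_1^2-a_2\tau_2^2|,
\]
where $\tau\in\mathbb{R}^d$ and $a_i=M^0_{ii}(\mathbf{n}_i)>0$. We write $|e-f|$ for the periodic distance between two bonds.

\begin{lemma}\label{kernel}
(i) We have $|G_{ef}|\leq C(1+|e-f|)^{-d}$. For $1<n<\infty$, the norm of $G$ on $l^n$ is bounded uniformly in $L$.

(ii) For fixed $e=(x,i)$ and $f=(y,j)$, with $x\neq y$, the limit of $G_{ef}$ as $L\to\infty$ is $K_{ij}(x-y)+O(|x-y|^{-d-1})$. The matrix $K$ is smooth away from the origin and homogeneous of degree $-d$.

(iii) For every $\tau$, there is a unit vector $\omega$ such that $\tau\cdot K(\omega)\tau\geq c\,\kappa(\tau)$.
\end{lemma}

\pf{Proof}
The symbol $M$ is smooth for $q\neq0$. Near the origin, its derivatives of order $m$ are $O(|q|^{-m})$, and those of $M-M^0$ are $O(|q|^{1-m})$. Split $M$ smoothly into pieces supported where $|q|$ is of order $2^{-j}$. Integration by parts bounds the kernel of the $j$th piece on $\mathbb{Z}^d$ by $C2^{-jd}(1+2^{-j}|x|)^{-2d-3}$. Its discrete gradient has an extra factor $2^{-j}$.

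Only the pieces with $2^j\leq CL$ contribute to (\ref{G}), through their periodized kernels. Summing over $j$, we obtain the bound in (i), and the bound $C(1+|e-f|)^{-d-1}$ for the gradient. Since $M$ is bounded, $G$ is bounded on $l^2$. By the Calder\'on-Zygmund theorem \cite{coifman}, an operator with these three properties is bounded on $l^n$, with a norm that depends only on $n$, $d$ and the three constants.

As $L\to\infty$, the Riemann sum (\ref{G}) tends to a Fourier coefficient of $M$. A smooth symbol of degree zero, such as $M^0$, is a constant plus the Fourier transform of a principal-value kernel $K$, which is smooth, homogeneous of degree $-d$, and of mean zero on the unit sphere (\cite{stein}, chapter III, theorem 6). The pieces of $M-M^0$ near the origin have an extra factor $2^{-j}$, and contribute $O(|x-y|^{-d-1})$. The parts of the two symbols away from the origin contribute rapidly decaying terms. This proves (ii).

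The functions $\omega\mapsto\tau\cdot K(\omega)\tau$ on the sphere span a finite-dimensional space of functions of mean zero. On this space, the maximum of a function is at least a constant times its norm. The difference of the corresponding symbol at $\mathbf{n}_1$ and $\mathbf{n}_2$ is a linear functional on the space, with value $a_1\tau_1^2-a_2\tau_2^2$. This proves (iii).
\done

From (i) and translation invariance, the local strain has bounded moments,
\begin{equation}
\EE\Big|\sum_fG_{ef}\gamma_f\sigma_f\Big|^n\leq C_n.\label{moments}
\end{equation}

For a set $B$ of sites, let $\partial B$ be the set of bonds with exactly one end in $B$. The energy needed to overturn the spins of $B$ is
\begin{equation}
\Delta_B(\sigma)=2\sum_{e\in\partial B}\sigma_e\Big(J_e+\gamma_e\sum_{f\notin\partial B}G_{ef}\gamma_f\sigma_f\Big).\label{delta}
\end{equation}
Since $\mu(\rme^{-\beta\Delta_B})=1$, we have, for $t>0$,
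\begin{equation}
\PP(\Delta_B\leq-t)\leq\rme^{-\beta t}.\label{stable}
\end{equation}
This also holds at $T=0$, with zero on the right.

\section{Excitations of a fixed shape}

The first step is a version of the dipole gap for a given cluster of spins. Here and in section \ref{weak}, $E>0$ is a small energy, and $\ell=\ln(1/E)$.

\begin{proposition}\label{gap}
Assume (A), and let $B\subset\mathbb{Z}^d$ be finite and nonempty. There are $C_B$ and $E_B>0$ such that, for $0\leq T\leq E\leq E_B$ and $L\geq L_0(B,E)$,
\begin{equation}
\PP(|\Delta_B|\leq E)\leq C_B\,E\,\ell^{-1/(4d+5)}.
\end{equation}
\end{proposition}

We replace the usual hypothesis of independence by a monotonicity property. An event is called \emph{increasing at $e$} if it is preserved when $\sigma_eJ_e$ is increased, with $\sigma$, $\gamma$ and the other exchange constants held fixed.

\begin{lemma}\label{push}
Let $e\in\partial B$, and let $\mathcal{E}$ be increasing at $e$. For any interval $I$, and for $E\leq t\leq1$,
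\begin{eqnarray}
\PP(\mathcal{E},\,\Delta_B\in I)\leq C|I|\,\EE\left[1+|\xi_e|;\mathcal{E}\right],\label{p1}\\
\PP(\mathcal{E},\,t<\Delta_B\leq2t)\geq\frac{ct}{E}\,\PP(\mathcal{E},\,|\Delta_B|\leq E,\,|\xi_e|\leq1/t).\label{p2}
\end{eqnarray}
\end{lemma}

\pf{Proof}
Fix $\sigma$, $\gamma$ and the other exchange constants, and put $z=\sigma_e\xi_e$. Then $\Delta_B=2z+\mbox{constant}$. Every difference $\Heff(\sigma')-\Heff(\sigma)$ is nondecreasing in $z$, and hence so is $\mu(\sigma)$. The density $\rho$ of $z$, restricted to $\mathcal{E}$, is therefore a Gaussian multiplied by a nondecreasing function. Thus
\[
\rho(z+b)\geq\rho(z)\exp\left(-|z|b-b^2/2\right),\qquad b\geq0.
\]
Integration over $0\leq b\leq1/(1+|z|)$ gives $\rho(z)\leq C\int(1+|z'|)\rho(z')\rmd z'$, which implies (\ref{p1}). Next, if $z$ obeys the conditions on the right of (\ref{p2}), and $z'$ those on the left, then $0\leq z'-z\leq3t/2$, and $\rho(z')\geq c\rho(z)$. The range of $z$ has length at most $E$, and that of $z'$ has length $t/2$. This gives (\ref{p2}).
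\done

By (\ref{p2}), soft clusters at energy $E$ imply soft clusters at all higher energies. We shall associate with each of them an empty region of the lattice, and then add up the volumes of these regions.

\pf{Proof of Proposition \ref{gap}}
Constants may now depend on $B$. Fix a bond $e\in\partial B$, and write $\Delta_x=\Delta_{B+x}$. Let $\tau_x\in\mathbb{R}^d$ be the elastic dipole of $B+x$. Its $i$th component is the sum of $\gamma_f\sigma_f$ over the bonds $f\in\partial B+x$ in direction $i$, so that $|\tau_x|\leq C$. Put $\delta=\ell^{-2/(4d+5)}$.

The set $\partial B$ contains a bond in direction $1$. Since $\gamma_f$ has a bounded density, the probability that some choice of signs $\sigma_f$ gives $\kappa(\tau_0)<\delta$ is at most $C\delta^{1/2}$. By (\ref{p1}),
\begin{equation}
\PP\left(|\Delta_0|\leq E,\,\kappa(\tau_0)<\delta\right)\leq CE\delta^{1/2}.\label{degenerate}
\end{equation}

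Divide the remaining dipoles into at most $C\delta^{-d}$ cells, of diameter at most $\theta=c_0\delta$, where $c_0$ is a small constant. Fix a cell $Z$. By Lemma \ref{kernel}(iii), there is a unit vector $\omega$ such that $4\tau\cdot K(\omega')\tau'\geq3\theta$ for all $\tau,\tau'\in Z$ and all unit vectors $\omega'$ with $|\omega'-\omega|\leq\theta$. Define the truncated cone
\[
\mathcal{C}=\left\{z:\ r_-\leq|z|\leq r_+,\ \left|z/|z|-\omega\right|\leq\theta\right\},
\]
with $r_-=E^{-1/(8d)}$ and $r_+=E^{-1/(2d)}$. Suppose that $\tau_x,\tau_y\in Z$ and $x-y\in\mathcal{C}$. For small $E$ and large $L$, equation (\ref{delta}) and Lemma \ref{kernel}(ii) give
\begin{eqnarray}
\Delta_{(B+x)\cup(B+y)}&=\Delta_x+\Delta_y-4\sum_{f\in\partial B+x}\ \sum_{g\in\partial B+y}G_{fg}\gamma_f\gamma_g\sigma_f\sigma_g\nonumber\\
&\leq\Delta_x+\Delta_y-2\theta|x-y|^{-d}.\label{pair}
\end{eqnarray}

Call a site $x$ \emph{free} if $\tau_x\in Z$, and if $\Delta_y>\theta|x-y|^{-d}$ for every $y$ with $\tau_y\in Z$ and $x-y\in\mathcal{C}$. This event is increasing at every bond. If $\tau_0\in Z$ and $|\Delta_0|\leq E$, but the origin is not free, then one of the pairs in (\ref{pair}) has energy at most $E-\theta E^{1/2}\leq-E^{2/3}$. By (\ref{stable}), this has probability at most $Cr_+^d\exp(-E^{-1/3})$. Hence
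\begin{equation}
\PP(|\Delta_0|\leq E,\,\tau_0\in Z)\leq P_Z+E^2,\label{cell}
\end{equation}
where $P_Z=\PP(0\mbox{ is free},\,|\Delta_0|\leq E,\,|\xi_e|\leq E^{-1/8})$. In bounding $P_Z$, we may assume that $P_Z\geq E^2$.

Consider the lengths $r=2r_-(8/\theta)^j$, $j=0,1,\ldots$, that do not exceed $r_+/2$. There are at least $c\theta\ell$ of them. Put $t_r=\theta(2r)^{-d}/2$, so that $E\leq t_r\leq E^{1/8}$. We say that $y$ has \emph{scale} $r$ if it is free and $t_r<\Delta_y\leq2t_r$. Let $\mathcal{S}_r$ be the event that the origin has scale $r$. From (\ref{p2}),
\begin{equation}
\PP(\mathcal{S}_r)\geq c\,t_rP_Z/E\geq cE^2.\label{scales}
\end{equation}

If $y$ has scale $r$, there is no free site within distance $\theta r/2$ of $y+r\omega$. Indeed, such a site $x$ would have $x-y\in\mathcal{C}$ and $|x-y|\leq2r$, which would force $\Delta_y>2t_r$. Let $Q_y$ be the set of sites within distance $\theta r/8$ of $y+r\omega$. It has at least $c(\theta r)^d$ elements. If $y'$ has a smaller scale, $r'\leq\theta r/8$, then $Q_{y'}$ and $Q_y$ are disjoint. Otherwise, the free site $y'$ would lie within distance $2r'+\theta r/8<\theta r/2$ of $y+r\omega$.

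It remains to control overlaps at the same scale. If $y$ has scale $r$, let $n_y$ be the number of sites of scale $r$ within distance $r$ of $y$, including $y$ itself. Each point of $Q_y$ is covered at most $n_y$ times. Thus $\sum_y|Q_y|/n_y\leq N$, and translation invariance gives
\begin{equation}
\sum_r(\theta r)^d\,\EE\left[1/n_0;\mathcal{S}_r\right]\leq C.\label{packing}
\end{equation}
The event $\mathcal{S}_r$ is increasing at the bond $e+y$, except for the boundedly many $y$ with $e+y\in\partial B$. Applying (\ref{p1}) to $B+y$, we find
\[
\fl\EE[n_0;\mathcal{S}_r]\leq C\PP(\mathcal{S}_r)+Ct_r\,\EE\Big[\sum_{|y|\leq r}(1+|\xi_{e+y}|);\mathcal{S}_r\Big]\leq C\PP(\mathcal{S}_r)+C\rme^{-cr^d}.
\]
We have used $t_rr^d\leq1$, and the bound $\EE(\sum_{i\leq m}|\xi_i|-2m)_+\leq\rme^{-cm}$. By (\ref{scales}), the last term is also at most $C\PP(\mathcal{S}_r)$. The Cauchy-Schwarz inequality then gives $\EE[1/n_0;\mathcal{S}_r]\geq c\PP(\mathcal{S}_r)$.

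Each term of (\ref{packing}) is therefore at least $c\theta^{d+1}P_Z/E$, and so $P_Z\leq CE\delta^{-d-2}/\ell$. Summing (\ref{cell}) over the cells, and adding (\ref{degenerate}), we obtain
\[
\PP(|\Delta_B|\leq E)\leq CE\left(\delta^{1/2}+\delta^{-2d-2}/\ell\right).
\]
Both terms in parentheses equal $\ell^{-1/(4d+5)}$.
\done

\section{Collective excitations and the entropy}

Proposition \ref{gap} is not uniform in $B$, and cannot be summed over all shapes. We shall show instead that a soft excitation of bounded size, however widely scattered, has a compact part that is soft on its own.

Fix a bond $e$ at the origin. Let $\mu^\pm$ be the measure $\mu$ conditioned on $\sigma_e=\pm1$, and put $w=\mu(\sigma_e=1)$. Then
\begin{equation}
\frac{w}{1-w}=\rme^{2\beta(J_e-h)},\qquad w(1-w)\leq\rme^{-2\beta|J_e-h|},\label{threshold}
\end{equation}
where neither $\mu^\pm$ nor the critical value $h$ depends on $J_e$. At $T=0$, the measures $\mu^\pm$ are concentrated on the two constrained ground states, whose energies cross at $J_e=h$. Integration over $J_e$ gives
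\begin{equation}
\EE\sqrt{w(1-w)}\leq CT.\label{wegner}
\end{equation}
The entropy of $\sigma_e$ is at most $C\sqrt{w(1-w)}$. By subadditivity, $s_L(T)\leq CT$ for any kernel $G$. This is the upper bound of Theorem \ref{t3}.

For $e\in\partial B$, let $\Delta_B^*$ be the value of $\Delta_B$ at $J_e=h$. If $h<J_e\leq h+\eta$, then $w\geq1/2$ and $|\Delta_B-\Delta_B^*|\leq2\eta$. For fixed $h_0$ and $B$, small $\eta$, $T\leq\eta$ and $L\geq L_0(B,3\eta)$, Proposition \ref{gap} therefore gives
\begin{equation}
\EE\left[\mu^+(|\Delta_B^*|\leq\eta);\,|h|\leq h_0\right]\leq\frac C\eta\,\PP(|\Delta_B|\leq3\eta)\leq\zeta(\eta),\label{noatom}
\end{equation}
where $\zeta(\eta)\to0$ as $\eta\to0$.

Let $\Lambda_R$ be the set of bonds within distance $R$ of the origin. The strain produced by the more distant bonds is
\begin{equation}
\psi_f(\sigma)=\sum_{g\notin\Lambda_R}G_{fg}\gamma_g\sigma_g.\label{psi}
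\end{equation}
Take $R$ so large that $\partial B\subset\Lambda_{R/2}$. If two configurations $\sigma^\pm$ differ inside $\Lambda_R$ exactly on $\partial B$, then (\ref{delta}) gives, for any values of the exchange constants,
\begin{equation}
\Delta_B(\sigma^+)+\Delta_B(\sigma^-)=2\sum_{f\in\partial B}\gamma_f\sigma_f^+\left[\psi_f(\sigma^+)-\psi_f(\sigma^-)\right].\label{sum}
\end{equation}

We also need two elementary facts. First, as $L\to\infty$, a bounded sequence of measures on sets of bonds has a subsequence that converges locally, that is, on all events involving finitely many bonds of $\mathbb{Z}^d$. In particular, the total mass converges. Second, a finite set of bonds of $\mathbb{Z}^d$ that meets every plaquette an even number of times is equal to $\partial B$ for a finite $B$. Indeed, it is the set of sign changes of a spin configuration, and for $d\geq2$ this configuration is constant outside a large box.

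\pf{Proof of Theorem \ref{t2}}
Take $T=0$. Overturning the spin at the origin changes $\sigma_e$, so that $2|J_e-h|\leq\Delta_{\{0\}}$. By (\ref{moments}), $\PP(|h|>h_0)$ is small for large $h_0$, uniformly in $L$.

Consider the law of $D_e$ restricted to the event $\{|D_e|\leq n,\ |h|\leq h_0\}$, and take any local limit of it. The limit is carried by the countably many sets $\partial B$, with $B$ finite and $e\in\partial B$. Suppose that $|D_e|\leq n$ and $D_e\cap\Lambda_R=\partial B$. At $J_e=h$, both constrained ground states $\sigma^\pm$ are true ground states, so both terms on the left of (\ref{sum}) are nonnegative. By Lemma \ref{kernel}(i),
\[
0\leq\Delta_B^*(\sigma^+)\leq C_B\,nR^{-d}.
\]
By (\ref{noatom}), the limiting mass of $\partial B$ is at most $\zeta(C_BnR^{-d})$. Since $R$ is arbitrary, this mass is zero. Every limit thus has total mass zero, which proves the theorem.
\done

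At positive temperature, there is no single critical droplet, because a positive fraction of the spins is thermally excited. Random pinning supplies a substitute for the bound $|D_e|\leq n$.

\pf{Proof of (\ref{upper})}
It is enough to show that $\beta s_L(T)\to0$ along any sequence with $L\to\infty$ and $T\to0$. All limits below are taken along such a sequence.

\pf{Step 1: pinning}
Let $A$ be a random set that contains each bond other than $e$ independently with probability $\alpha$. Let $F_e(\alpha)=\EE\,\Ent(\sigma_e|\sigma_A)$ be the conditional entropy under $\mu$, averaged over $A$ and the disorder. Order the bonds by independent uniform labels. The chain rule for the entropy gives
\[
Ns_L(T)=\sum_e\int_0^1F_e(\alpha)\,\rmd\alpha.
\]
By translation invariance, it suffices to treat the bonds at the origin.

The polynomial $F_e$ is nonincreasing, and $F_e(0)\leq CT$. In terms of the conditional mutual information,
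\[
-F_e'(\alpha)=\sum_{g\neq e}\EE\,I(\sigma_e;\sigma_g|\sigma_{A\setminus\{g\}})\geq\sum_{g\neq e}\EE\,I(\sigma_e;\sigma_g|\sigma_A).
\]
Fix a small $\alpha_0>0$, and choose $\alpha\leq\alpha_0$ with $-F_e'(\alpha)\leq CT/\alpha_0$. Since $\int_0^1F_e\leq C\alpha_0T+F_e(\alpha)$, it is enough to prove that $\beta F_e(\alpha)\to0$.

Put $w_A=\mu(\sigma_e=1|\sigma_A)$ and $V=w_A(1-w_A)$. For every $\epsilon>0$, the binary entropy of $w_A$ is at most $\epsilon\sqrt V+C_\epsilon V$. By concavity and (\ref{wegner}), $\EE\sqrt V\leq CT$. It is thus enough to prove that $\beta\EE V\to0$. Moreover, for $\beta\geq1$, concavity and (\ref{threshold}) give
\[
\beta\EE[V;|h|>h_0]\leq\beta\EE\left[\rme^{-\beta|J_e-h|}\rme^{|J_e|-h_0}\right]\leq C\rme^{-h_0}.
\]
We may therefore fix $h_0$ and impose $|h|\leq h_0$. Constants may now depend on $h_0$ and $\alpha_0$.

When $V>0$, let $\mu_A^\pm$ be the measure $\mu$ conditioned on $\sigma_A$ and on $\sigma_e=\pm1$, and put $m_g^\pm=\mu_A^\pm(\sigma_g)$. Define a finite measure on the disorder, the pinning, and a pair of configurations $(\sigma^+,\sigma^-)$, by
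\begin{equation}
\QQ[X]=\beta\,\EE\left[V\,(\mu_A^+\otimes\mu_A^-)(X);\,|h|\leq h_0\right].
\end{equation}
Its total mass is bounded, and we have to show that this mass tends to zero. For given $\sigma_A$, Pinsker's inequality bounds the mutual information of $\sigma_e$ and $\sigma_g$ from below by $V(m_g^+-m_g^-)^2/2$. Our choice of $\alpha$ thus yields
\begin{equation}
\QQ\Big[\sum_{g\neq e}(m_g^+-m_g^-)^2\Big]\leq C.\label{size}
\end{equation}

\pf{Step 2: comparison of $\QQ$ with $\PP$}
Let $X\geq0$ be a function of the disorder and of one configuration. Since $V\leq\min(w_A,1-w_A)$, we have $\QQ[X(\sigma^\pm)]\leq\beta\EE X$. Together with (\ref{stable}), this gives the first of the two limits
\begin{equation}
\QQ\left(\Delta_B(\sigma^\pm)<-\sqrt T\right)\to0,\qquad\QQ(|J_e-h|>\eta)\to0.\label{rare}
\end{equation}
The second, for fixed $\eta>0$, follows from (\ref{threshold}).

If $X$ does not depend on $J_e$, the factor $\beta$ can be removed:
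\begin{equation}
\fl\QQ[X(\sigma^\pm)]\leq C\left(\EE\left[\mu^\pm(X^{4/3});\,|h|\leq h_0\right]\right)^{3/4}\leq C\left(\EE X^{4/3}\right)^{3/4}.\label{transfer}
\end{equation}
To prove this, fix the disorder and $A$, and let $P^\pm$ be the probabilities of a given value of $\sigma_A$ under $\mu^\pm$. The $\mu$-probability of this value, multiplied by $V$, is
\[
\frac{wP^+\,(1-w)P^-}{wP^++(1-w)P^-}\leq[w(1-w)]^{1/4}(P^\pm)^{3/4}(P^\mp)^{1/4}.
\]
Multiply by $\mu_A^\pm(X)$ and sum over $\sigma_A$. By the inequalities of H\"older and Jensen, the result is at most $\rme^{-\beta|J_e-h|/2}\mu^\pm(X^{4/3})^{3/4}$. Integration over $J_e$ cancels the factor $\beta$, and Jensen's inequality gives the first bound in (\ref{transfer}). The second holds because, for $|h|\leq h_0$, the averages of $w$ and $1-w$ over $J_e$ are bounded below.

\pf{Step 3: the local shape}
Let $\bar\sigma_g^\pm$ be the more probable value of $\sigma_g$ under $\mu^\pm$, and put $D=\{g:\bar\sigma_g^+\neq\bar\sigma_g^-\}$. This set contains $e$ and depends only on the disorder. The argument for (\ref{wegner}), applied to a bond $g\neq e$ and to $\mu^\pm$, gives $\EE\mu^\pm(\sigma_g\neq\bar\sigma_g^\pm)\leq CT$. By (\ref{transfer}),
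\begin{equation}
\QQ\left[|m_g^\pm-\bar\sigma_g^\pm|\right]=2\QQ(\sigma_g^\pm\neq\bar\sigma_g^\pm)\leq CT^{3/4}.\label{frozen}
\end{equation}
From (\ref{size}), we get $\limsup\QQ[\,|D\cap\Lambda_R|\,]\leq C$, with a constant independent of $R$.

Pass to a subsequence along which the law of $D$ under $\QQ$ converges locally. The limit is carried by finite sets. By (\ref{frozen}), these sets meet every plaquette an even number of times. They are therefore of the form $\partial B$, with $B$ finite and $e\in\partial B$. Fix such a $B$, and let $\mathcal{E}_R$ be the event $D\cap\Lambda_R=\partial B$. It remains to prove that
\begin{equation}
\lim_{R\to\infty}\limsup\QQ(\mathcal{E}_R)=0.\label{goal}
\end{equation}

\pf{Step 4: the distant part}
Define
\[
Y=2\sum_{f\in\partial B}\gamma_f\bar\sigma_f^+\left[\psi_f(\sigma^+)-\psi_f(\sigma^-)\right].
\]
Averaging $Y$ over $\mu_A^+\otimes\mu_A^-$ replaces $\sigma_g^+-\sigma_g^-$ by $m_g^+-m_g^-$. Also, $\sum_{g\notin\Lambda_R}G_{fg}^2\leq CR^{-d}$. The Cauchy-Schwarz inequality and (\ref{size}) give
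\begin{equation}
\left|\QQ[Y;\mathcal{E}_R]\right|\leq C_BR^{-d/2}.\label{meanY}
\end{equation}
For fixed $R$, the quantity $\QQ[|Y|^{3/2}]$ is bounded, by (\ref{moments}) and by (\ref{transfer}) with $X=|\psi_f|^{3/2}$. Hence events of vanishing $\QQ$-measure make a vanishing contribution to (\ref{meanY}).

Let $\mathcal{F}$ be the event that $\sigma^\pm=\bar\sigma^\pm$ on $\Lambda_R$ and $\Delta_B(\sigma^\pm)\geq-\sqrt T$, for both signs. By (\ref{rare}) and (\ref{frozen}), its complement has vanishing measure. On $\mathcal{E}_R\cap\mathcal{F}$, equation (\ref{sum}) reads $\Delta_B(\sigma^+)+\Delta_B(\sigma^-)=Y$, so that $|\Delta_B(\sigma^+)|\leq Y+3\sqrt T$. Therefore
\[
\limsup\QQ\left[|\Delta_B(\sigma^+)|;\mathcal{E}_R\cap\mathcal{F}\right]\leq C_BR^{-d/2}.
\]
We now apply Markov's inequality at the level $\eta/2$, and use (\ref{rare}) to replace $\Delta_B$ by $\Delta_B^*$. This gives
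\[
\limsup\QQ(\mathcal{E}_R)\leq\frac{2C_B}{\eta R^{d/2}}+\limsup\QQ\left(|\Delta_B^*(\sigma^+)|\leq\eta\right).
\]
By (\ref{transfer}) and (\ref{noatom}), the last term is at most $C\zeta(\eta)^{3/4}$. Letting $R\to\infty$, and then $\eta\to0$, we obtain (\ref{goal}).
\done

\section{Weakly coupled spins}\label{weak}

We turn to the lower bounds. A spin whose magneto-elastic coefficients are of order $1/\ell$ can be overturned without disturbing the rest of the system on the energy scale $E$.

\begin{proposition}\label{soft}
Assume (A) and (B). There are $c,C_0,E_0>0$ such that, for $0\leq T\leq E\leq E_0$ and all large $L$, uniformly in $E$,
\begin{equation}
\PP\left(|\Delta_{\{0\}}|\leq C_0E\right)\geq cE\,\ell^{-2d}.
\end{equation}
\end{proposition}

\pf{Proof}
We take $T>0$, since the case $T=0$ follows by a limit at fixed $L$. The letter $f$ denotes one of the $2d$ bonds at the origin, $e$ is a fixed one of them, and $g$ denotes any bond not at the origin. We have $\Delta_{\{0\}}=2(\sigma_eJ_e+W)$, where
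\[
W=\sum_{f\neq e}J_f\sigma_f+\sum_f\gamma_f\sigma_f\phi_f,\qquad\phi_f=\sum_gG_{fg}\gamma_g\sigma_g.
\]
Fix a small constant $\epsilon$. Let $\mathcal{W}$ be the event that $|\gamma_f|\leq\epsilon/\ell$ for all $f$, and $|J_f|\leq\epsilon$ for $f\neq e$. By (B), $\PP(\mathcal{W})\geq c_\epsilon\ell^{-2d}$. By (\ref{moments}), $\PP(|\phi_f|>\ell)\leq C\ell^{-2d-1}$. Given $\mathcal{W}$, the sample $\sigma$ therefore satisfies
\begin{equation}
|\gamma_f\phi_f(\sigma)|\leq\epsilon\qquad\mbox{for all }f,\label{smallstrain}
\end{equation}
except with probability $C_\epsilon/\ell$.

Take $R=E^{-2}$ in (\ref{psi}). Suppose that $\mathcal{W}$ and (\ref{smallstrain}) hold, and that $\sigma'_e=\sigma_e$. Then
\begin{equation}
|W(\sigma')-W(\sigma)|\leq X_\sigma(\sigma')+\sum_f|\psi_f(\sigma')-\psi_f(\sigma)|,\label{split}
\end{equation}
where $X_\sigma(\sigma')=\sum_gb_g\mathbf{1}\{\sigma_g'\neq\sigma_g\}$, with deterministic $b_g\geq0$ and $\sum_gb_g\leq C\epsilon$. Indeed, $\sigma_f\sigma_e$ is a product of at most four variables $\sigma_g$, along a path around the origin, and a change of $\sigma_f$ contributes at most $4\epsilon$. The terms of $\phi_f$ with $g\in\Lambda_R$ contribute a total weight $C(\epsilon/\ell)\ln R\leq C\epsilon$.

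We estimate the two parts of (\ref{split}) under $\nu=\mu^+$ or $\nu=\mu^-$. In the next two paragraphs, $\gamma$ and the $J_f$ are fixed, and $\EE$ is the average over $\mathbf{J}=\{J_g\}$. Put $\lambda=4(2d+1)$.

For the first part, replace each $J_g$ by $J_g-\lambda b_g\sigma_g/2$. This divides $\nu(\sigma)$ by $\nu(\rme^{\lambda\beta X_\sigma})$. A shift of the Gaussian variables then gives
\[
\fl\EE\sum_\sigma\frac{\nu(\sigma)}{\nu(\rme^{\lambda\beta X_\sigma})}=\EE\sum_\sigma\nu(\sigma)\exp\Big(-\frac\lambda2\sum_gb_g\sigma_g\xi_g-\frac{\lambda^2}8\sum_gb_g^2\Big)\geq1-C\epsilon.
\]
The denominator is at least one. Hence a sample $\sigma$ of $\nu$ satisfies
\begin{equation}
\nu\left(\rme^{\lambda\beta X_\sigma}\right)\leq2,\label{near}
\end{equation}
except with probability $C\epsilon$.

For the second part, put $m_g(\mathbf{J})=\nu(\sigma_g)$. For a vector $a=\{a_g\}$, define $\Gamma(a)=T\ln\nu(\rme^{\beta a\cdot(\sigma-m)})$. This is a nonnegative convex function, with $\Gamma(0)=0$. The $L^1$ distance between a standard Gaussian density and its shift by $a$ is at most $\|a\|_2$. Since $|m_g|\leq1$,
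\[
\EE\,\Gamma(a)=\int_0^1\sum_ga_g\,\EE\left[m_g(\mathbf{J}+ta)-m_g(\mathbf{J})\right]\rmd t\leq\|a\|_1\|a\|_2.
\]
Choose $a$ so that $a\cdot\sigma=\pm\lambda\psi_f$. For $j\geq0$, let $a^{(j)}$ be its part at distances between $2^jR$ and $2^{j+1}R$. By Lemma \ref{kernel}(i), $\|a^{(j)}\|_1\leq C$ and $\|a^{(j)}\|_2\leq C(2^jR)^{-d/2}$. Convexity, with the weights $2^{-j/2}/4$, whose sum is less than one, gives
\[
\EE\,\Gamma(a)\leq C\sum_{j\geq0}2^{j/2}(2^jR)^{-d/2}\leq CE^2.
\]
Except with probability $CE$, we thus have, for all $f$,
\begin{equation}
\nu\left(\rme^{\lambda\beta|\psi_f-\nu(\psi_f)|}\right)\leq2\rme^{\beta E}.\label{far}
\end{equation}
Since $\beta E\geq1$, a sample of $\nu$ then satisfies $|\psi_f(\sigma)-\nu(\psi_f)|\leq C_\epsilon E$ for all $f$, except with probability $\epsilon$.

We have $\mu\leq\mu^++\mu^-$. Choose first $\epsilon$, and then $E_0$, sufficiently small. Given $\mathcal{W}$, a sample $\sigma$ of $\mu$ then satisfies all these estimates, with $\nu=\mu^{\sigma_e}$, with probability at least $1/2$. By (\ref{split}), (\ref{near}), (\ref{far}) and H\"older's inequality, it satisfies
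\begin{equation}
|W(\sigma)|\leq1,\qquad\nu\left(\rme^{4\beta|W-W(\sigma)|}\right)\leq\rme^{C\beta E}.\label{good}
\end{equation}

The existence of a configuration with the properties (\ref{good}) does not depend on $J_e$. When there is one, select the first in a fixed order. With conditional probability at least $cE$, we have $|\sigma_eJ_e+W(\sigma)|\leq E$, and then $\nu(\rme^{2\beta|\Delta_{\{0\}}|})\leq\rme^{C\beta E}$. The configurations with the opposite value of $\sigma_e$ are obtained by overturning the spin at the origin. Consequently,
\[
\fl\mu\left(|\Delta_{\{0\}}|>C_0E\right)\leq\nu\left(1+\rme^{-\beta\Delta_{\{0\}}};\,|\Delta_{\{0\}}|>C_0E\right)\leq2\rme^{(C-C_0)\beta E}\leq\frac12,
\]
if $C_0$ is large. We conclude that $\PP(|\Delta_{\{0\}}|\leq C_0E)\geq cE\,\PP(\mathcal{W})$.
\done

\pf{Proof of (\ref{lower}) and of Theorem \ref{t3}}
The entropy of $\sigma$ equals that of the spins given $S_0$. By the chain rule, it is at least the sum, over $x\neq0$, of the entropy of $S_x$ given all the other spins. Each term is at least $c\,\mu(|\Delta_{\{x\}}|\leq C_0T)$. Proposition \ref{soft}, with $E=T$, gives (\ref{lower}).

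In the two cases of Theorem \ref{t3}, the sum $\sum_g|G_{fg}\gamma_g|$ is bounded. In the preceding proof, we may then take $R=\infty$, so that $\psi_f=0$, and replace $\ell$ by a constant that exceeds this bound. Condition (\ref{smallstrain}) is automatic on $\mathcal{W}$, and $\PP(\mathcal{W})\geq c$. Hence $s_L(T)\geq cT$. The upper bound was obtained after (\ref{wegner}).
\done

\section{Conclusions}

Under assumptions (A) and (B), the two kinds of elastic degrees of freedom have different effects. The uniform volume mode leaves the entropy of order $T$, which is in line with the mild role of compressibility found at the mean-field level \cite{lsy}. The acoustic phonons remove the linear term for any strength of the coupling. The proofs make no assumption about spin-glass order or about the number of pure states.

Under the same assumptions, Propositions \ref{gap} and \ref{soft} show that the gap in the energies of single flips is logarithmic from both sides. At $T=0$, for small $E$ and $L\geq L_0(E)$,
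\begin{equation}
\frac{cE}{[\ln(1/E)]^{2d}}\leq\PP\left(\Delta_{\{0\}}\leq E\right)\leq\frac{CE}{[\ln(1/E)]^{1/(4d+5)}}.
\end{equation}
The density of states is thus not suppressed by any power of $E$.

These results are compatible with the nearly linear specific heat that is measured in glassy crystals. By (\ref{lower}), the ratio $s_L(T)/T$ falls off no faster than a power of $1/\ln(1/T)$. The proof of Proposition \ref{soft} also indicates the relevant temperature scale. If $|\gamma_e|\leq\gamma_0$, the elastic part of $\sum_gb_g$ is at most $C\gamma_0^2\ln(1/T)$, without any further restriction on the coefficients at the origin. For weak coupling, we therefore expect a visible depletion only when $\ln(1/T)$ is of order $\gamma_0^{-2}$.

The theorems concern classical spins in equilibrium, and do not include tunneling. We have not obtained a rate of convergence in (\ref{upper}), and we do not expect the logarithmic exponents to be sharp. Finally, the proofs use the independent Gaussian part of $J_e$. Its width $J$ may be arbitrarily small, but the exactly proportional coupling $\gamma_e=\gamma J_e$, used in \cite{lsy}, is not covered.

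\end{document}
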